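# Code Generation with Multi-level Contextual Types: A Strict Hierarchy and a Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level contextual types have been proposed as a foundation for generating open code. We determine what they can generate in the staged setting. There a program has finitely many templates and patterns, has no context variables, does not evaluate under binders, and treats the functions inside code as syntax. General recursion, pattern matching on code and running code are allowed.

We characterize the generable sets of terms at every level and prove that a generator produces only exponentially many terms of each size. Consequently, every such compiler for the λ-calculus loses a factor Ω(log N) in both size and time on some programs of size N, however many levels it uses. This holds for any target language with finitely many constructors and any deterministic evaluator that reads boundedly many code nodes per step. The bound is attained at the lowest level, while quasi-quotation has no such loss. We also prove that the levels form a strict hierarchy, and that levels above those of the variables in the output add nothing.

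## 1 Introduction

A code generator must refer to variables whose binders it has opened but not yet closed. Consider the staged interpreter that turns the de Bruijn syntax of an untyped λ-term into code. With quasi-quotation, as in Davies's $\lambda^\bigcirc$ [5] extended with recursion and lists, it takes three lines:

```
gen (Var i)   ρ = nth ρ i
gen (App s t) ρ = ⟨ ~(gen s ρ) ~(gen t ρ) ⟩
gen (Lam s)   ρ = ⟨ λx. ~(gen s (⟨x⟩ :: ρ)) ⟩
```

Its output is the source term itself, with no trace of interpretation. This property is known as Jones optimality [11].

Contextual types [15] list the free variables of a code fragment in its type. A program without context variables can therefore hold only fragments with boundedly many free variables. This does not immediately limit its output, because substitution under binders can put arbitrarily many variables in use at once.

Boespflug and Pientka [2] add meta$^n$-variables for every $n$, so that fragments may depend on other fragments. They suggest that their levels could be an alternative to temporal calculi for generating open code. Mœbius [9] builds a metaprogramming language on these levels, with the aim of avoiding administrative redexes. The known translations of quasi-quotation into contextual types rely instead on context polymorphism [14, 3]. Can levels replace it? And does each new level add anything?

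This paper answers both questions. We model a program by a *generator*: a finite stock of templates, together with the ability to take code apart. Its control is unrestricted. A generator has *level* $n$ if the code it handles has variables of level at most $n$, so the holes in its templates are meta$^{n+1}$-variables. We prove the following.

1. **Characterization (Theorem 3.4).** Level $n$ generates exactly what $n+1$ rounds of first-order substitution produce from terms with boundedly many variable names. Levels above those of the variables in the output add nothing.
2. **Counting (Theorem 4.3).** The outputs of a generator have at most $c^N$ distinct prefixes with $N$ nodes, whereas there are $N^{\Omega(N)}$ λ-terms of size at most $N$.
3. **Overhead (Theorem 5.1).** Every compiler built from a generator loses a logarithmic factor in size and time, and this is tight. The lower bound assumes finitely many code constructors and a deterministic evaluator that reads boundedly many nodes per step.
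4. **Hierarchy (Theorem 6.3).** For every $n$, some set of λ-terms is generable at level $n+1$ but not at level $n$.

Levels thus add expressive power forever, but no number of them gives a Jones-optimal compiler, even up to a constant factor.

Our results concern the staged reading of contextual types, in which abstraction and application in code are constructors. The calculus of [2] also has function types whose redexes are contracted during substitution. We make no claim about generators that use this feature.

## 2 Language definition

### 2.1 Syntax

We keep the levels and local contexts of [2] and erase the types, so all code has one sort. Our lower bounds apply to any typed calculus that erases to this one.

$$
\begin{array}{llcl}
\text{Contexts} & \Gamma,\Phi,\Psi & ::= & \cdot \mid \Phi,\ x^l[\Psi] \\
\text{Terms} & M,N & ::= & x^l[\sigma] \mid c(\hat\Phi_1.M_1,\dots,\hat\Phi_r.M_r)\\
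\text{Substitutions} & \sigma & ::= & \cdot \mid \sigma,\ \hat\Phi.N
\end{array}
$$

In a declaration $x^l[\Psi]$, all variables of $\Psi$ have level below $l$. The *size* of a context counts its declarations, including nested ones. We write $\hat\Phi$ for the list of variables of $\Phi$ and $\mathsf{id}$ for an η-expanded identity substitution.

The substitution attached to $x^l[\Psi]$ has one entry for each declaration $y^i[\Phi]$ of $\Psi$. This entry is an *object of level $i$*, written $\hat\Phi.N$. The chopping operation of [2] becomes the following rule.

> **Level condition.** An object of level $i$ has no free variable of level below $i$.

A *signature* is a finite set of constants. Each constant specifies the contexts $\Phi_1,\dots,\Phi_r$ bound by its arguments, on which we impose no level condition. Every signature contains a nullary constant $\bot$. We represent λ-terms with a binary constant $\mathsf{app}$ and constants $\mathsf{lam}_l$, where $\mathsf{lam}_l$ binds one variable $x^l[\cdot]$.

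If we read $x[\Psi]$ as a variable of simple type $\Psi\to o$, terms are simply typed η-long normal forms. Hereditary substitution is then substitution followed by normalization.

We also need *expressions*, which extend terms with redexes $(\hat\Phi.N)^i[\sigma]$. Here the *head object* $\hat\Phi.N$ has level $i$, the variables of $\Phi$ have level below $i$, and $\sigma$ is a substitution for $\Phi$. The redex contracts to $N\{\sigma/\Phi\}$, in which each entry replaces the corresponding variable as a head, without further reduction.

Contraction preserves the level condition. Indeed, a variable of level $l$ in $\Phi$ occurs in $N$ only inside objects of level at most $l$, and its entry has no free variable of level below $l$.

### 2.2 Generators

Fix a signature, a level $n$ and a bound on the size of contexts. A *fragment* is a closed object $\hat\Gamma.M$ whose variables have level at most $n$ and whose contexts respect the bound. We regard it as an object of level $n+1$. A *code* is a fragment with $\Gamma$ empty. There are two operations on fragments.

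- **Instantiation.** A *template* is like a fragment, but may mention *holes* $U^{n+1}[\Psi]$. Filling the holes with fragments and normalizing gives a fragment.
- **Projection.** Suppose the head of $M$, a constant or a variable, has an argument $\hat\Phi.N$. From $\hat\Gamma.M$ we obtain $\hat\Gamma\hat\Phi.N$, provided $\Gamma,\Phi$ respects the bound.

A *generator of level $n$* consists of these data and a finite set of templates. Its *range* is the least set of fragments closed under projection and under instantiation of its templates.

### 2.3 Staged programs

We next check that generators account for staged programs, including programs that inspect and run their own output.

A *pattern* is a template in which each hole is applied to an identity substitution on distinct variables in scope. A *rule* $L\to R$ consists of a pattern $L$ and a template $R$, both with empty context, such that every hole of $R$ occurs in $L$. It may carry any side condition. It rewrites instances of $L$ that are not under a binder. Omitting identity substitutions, typical rules are

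$$
\begin{array}{rcl}
\mathsf{app}(\mathsf{lam}_0(x.W[x]),V) &\to& W[V]\\
\mathsf{fix}(x.W[x]) &\to& W[\mathsf{fix}(x.W[x])]\\
\mathsf{letbox}(\mathsf{box}(\hat\Phi.V),\ u.W[u]) &\to& W[\hat\Phi.V]\\
\mathsf{case}_P(\mathsf{box}(P[\vec V]),\ \vec u.W[\vec u],\ W') &\to& W[\vec V].
\end{array}
$$

In the last rule $P$ is a fixed pattern, and a further rule selects $W'$ when matching fails. These rules form an untyped core modelled on [15, 9]. The third rule both splices and runs code. Without context variables, each program needs only finitely many of the constants and rules.

By *data* we mean a closed term built from constants that bind nothing.

**Lemma 2.1 (Programs are generators).** *Fix finitely many rules and a code $M$, all with variables of level at most $n$ apart from holes. Some generator of level $n$ has in its range every term reachable from $\mathsf{app}(M,D)$, for all data $D$.*

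*Proof.* Take as templates $M$, the right-hand sides of the rules, and $c(\hat\Phi_1.U_1[\mathsf{id}],\dots,\hat\Phi_r.U_r[\mathsf{id}])$ for each constant $c$. These build all the initial terms.

Projections reach any subterm that is not under a binder, and the templates for constants rebuild the term around it. It remains to recover the value of a hole from an instance of $L$. Project along the path to an occurrence of that hole in $L$. Then apply a template that renames the arguments of the hole and sends every other variable to an object with body $\bot$. Finitely many contexts and templates suffice for all the rules. ∎

In particular, if the program returns $\mathsf{box}(N)$, one more projection puts the code $N$ in the range.

## 3 Levels as iterated substitution

### 3.1 Trees and expansion

A *tree* is a term over a finite ranked alphabet, extended with a unary binder $\lambda\xi$ and variable leaves $\xi$, up to renaming. We write $|T|$ for its number of nodes. It is *$k$-narrow* if each subtree has at most $k$ free variables. A closed $k$-narrow tree can be written with $k+1$ names.

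The *tree of a code* is obtained by forgetting levels:

- $\mathsf{lam}_l(x.M)$ becomes $\lambda x.M$, and $x[\cdot]$ becomes $x$.
- Any other argument $\hat\Phi.N$ becomes $N$ under one λ for each variable of $\Phi$.
- $x[\sigma]$ with $r\ge1$ entries becomes $@_r(x,\sigma)$.

Codes built from $\mathsf{lam}_l$ and $\mathsf{app}$ thus become ordinary λ-terms.

For an alphabet $\Delta$ and a number $k$, let $\Delta^+$ add fresh nullary letters $z_1,\dots,z_k$ and a letter $\mathsf{sub}$ of arity $k+1$. *Expansion* is the map given by

$$E(\mathsf{sub}(T,T_1,\dots,T_k))=E(T)\{E(T_1)/z_1,\dots,E(T_k)/z_k\}$$

and commuting with all other constructors. The replacement is simultaneous and avoids capture by λ. As a map from closed $\Delta^+$-trees to $\Delta$-trees, $E$ is partial: it is defined when no $z_i$ remains.

Let $\mathcal T_{-1}$ consist of the sets of closed trees, over any finite alphabet, that are $k$-narrow for a common $k$. Let $\mathcal T_{n+1}$ consist of the subsets of sets $E(\mathcal G)$ with $\mathcal G\in\mathcal T_n$. Then $\mathcal T_n\subseteq\mathcal T_{n+1}$.

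A set in $\mathcal T_n$ is contained in $E_0\cdots E_n(\mathcal G)$ for a narrow set $\mathcal G$. We write $z^l_1,\dots,z^l_k$ and $\mathsf{sub}^l$ for the letters removed by $E_l$, padding with $\bot$ to use one $k$ throughout.

### 3.2 Properties

A variable of an expression is *rigid* if it is bound in an argument of a constant or of a rigid variable. Otherwise it is *flexible*. In particular, the variables $\Gamma$ of a fragment $\hat\Gamma.M$ are flexible.

An expression is *$k$-narrow* if its contexts have size at most $k$ and each subexpression has at most $k$ free rigid variables. It has *level $i$* if its flexible variables have level at most $i$ and its head objects have level at most $i+1$.

We first show that delaying substitutions keeps everything narrow, even when code is taken apart.

**Lemma 3.1 (Narrowness).** *For each generator of level $n$ there is a $k$ such that every fragment in its range is the normal form of a $k$-narrow expression $\hat\Gamma.M$ of level $n$.*

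*Proof.* Let $k$ exceed the bound on contexts and the number of variables in each template. We use induction on the range.

For instantiation, put the given expressions in place of the holes, as head objects of level $n+1$. They are closed, so the result is narrow.

For projection, contract the redex at the root of $M$ until the head is a variable or a constant. This terminates by strong normalization of the simply typed λ-calculus. No rigid variable is in scope at the root, so the substituted entries have no free rigid variables. Each contraction therefore preserves narrowness.

The arguments of the resulting head normalize to the arguments of the normal form. If $\hat\Phi.N$ is the chosen one, then $\hat\Gamma\hat\Phi.N$ is narrow, since moving $\Phi$ to the front can only turn rigid variables into flexible ones. ∎

Next we normalize one level at a time. The level condition makes each round a first-order substitution.

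**Lemma 3.2 (Eliminating levels).** *Fix a signature and numbers $k$ and $n$. The trees of the normal forms of closed $k$-narrow expressions of level $n$ form a set in $\mathcal T_n$. For $j\le n$, the normal forms whose variables all have level at most $j$ give a set in $\mathcal T_j$.*

*Proof.* Write $\sigma_l$ and $\Phi_l$ for the parts of $\sigma$ and $\Phi$ at level $l$. In a closed expression of level $i$, flexible variables of level $i$ are bound only by head objects of level $i+1$. Let $R_i$ rewrite all these redexes, from the leaves up, by

$$(\hat\Phi.N)^{i+1}[\sigma]\ \longmapsto\ \bigl(\hat\Phi_{<i}.\,N\{\sigma_i/\Phi_i\}\bigr)^{i}[\sigma_{<i}].$$

This preserves the normal form and the level condition, and yields an expression of level $i-1$.

We translate expressions into trees. Constants and rigid variables are treated as in the tree of a code. For a flexible variable or head object $h$ of level $i$, put

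$$\ulcorner h[\sigma]\urcorner=\mathsf{sub}^0\bigl(\mathsf{sub}^1(\cdots\mathsf{sub}^{i-1}(H,\ulcorner\sigma_{i-1}\urcorner)\cdots,\ulcorner\sigma_1\urcorner),\ulcorner\sigma_0\urcorner\bigr).$$

Here $H=\ulcorner N\urcorner$ if $h=\hat\Phi.N$, and $H=z^i_r$ if $h$ is the $r$-th variable of level $i$ in its binding context. The list $\ulcorner\sigma_l\urcorner$ translates the bodies of the entries of level $l$ and is padded with $\bot$. For $i=0$ the translation is just $H$. Narrow expressions give narrow trees.

We claim that $E_i\ulcorner M\urcorner=\ulcorner R_iM\urcorner$ for $M$ of level $i$. The only nontrivial case of the induction is a redex $(\hat\Phi.N)^{i+1}[\sigma]$. There $E_i$ turns the innermost $\mathsf{sub}^i$ into

$$\ulcorner R_iN\urcorner\{\ulcorner R_i\sigma_i\urcorner/\vec z^{\,i}\}.$$

By the level condition, every variable of level $i$ that is free in $N$ belongs to $\Phi$. Moreover, $R_iN$ binds no flexible variable of level $i$. So the leaves $z^i_r$ are exactly the occurrences of the variables of $\Phi_i$. A variable and its entry have the same level, and hence the same surrounding $\mathsf{sub}$ nodes. The displayed tree is therefore $\ulcorner R_iN\{R_i\sigma_i/\Phi_i\}\urcorner$, as required.

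After $R_0$, only head objects of level $0$ remain, and the translation ignores them. Thus $E_0\cdots E_n\ulcorner M\urcorner$ is the tree of the normal form of $M$.

For the second statement, replace by $\bot$ every subexpression headed by a constant that binds a variable of level above $j$. This commutes with normalization and leaves the normal forms in question unchanged. All rigid variables now have level at most $j$. For $i>j$, the entries substituted by $R_i$ have no free rigid variables, so $R_i$ preserves narrowness. Apply $R_n,\dots,R_{j+1}$ and then the first statement. ∎

Conversely, every tower of expansions can be carried out by templates.

**Lemma 3.3 (Realizing expansions).** *For $n\ge0$, every set in $\mathcal T_n$ consists of trees of codes in the range of one generator of level $n$.*

*Proof.* Write the underlying narrow trees with names $\xi_0,\dots,\xi_k$. Let $\Gamma_l$ declare all $z^i_r$ with $i<l$, giving $z^i_r$ level $i$ and local context $\Gamma_i$. Let $\Gamma$ extend $\Gamma_{n+1}$ with the $\xi_r$, at level $n$ and with empty local contexts. Define terms in context $\Gamma$ by

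$$
\begin{gathered}
[\![a(\vec T)]\!]=a([\![\vec T]\!]),\qquad [\![\xi]\!]=\xi[\cdot],\qquad [\![\lambda\xi.T]\!]=\mathsf{lam}_n(\xi.[\![T]\!]),\\
[\![z^l_r]\!]=z^l_r[\mathsf{id}],\qquad
[\![\mathsf{sub}^l(T,\vec T)]\!]=\bigl[\hat\Gamma_l.[\![\vec T]\!]\,/\,\vec z^{\,l}\bigr]\,[\![T]\!].
\end{gathered}
$$

The last clause is a hereditary substitution, and it satisfies the level condition. Each clause is a template applied to the fragments for the immediate subtrees.

Suppose $U$ and $\vec V$ contain neither $\mathsf{sub}^l$ nor letters of higher level. Induction on $U$ gives

$$[\![U\{\vec V/\vec z^{\,l}\}]\!]=\bigl[\hat\Gamma_l.[\![\vec V]\!]/\vec z^{\,l}\bigr][\![U]\!].$$

At a leaf $z^l_r$ this is the identity law. At $\mathsf{sub}^i$ with $i<l$, the two substitutions commute because $\hat\Gamma_l.[\![\vec V]\!]$ has no free variable of level $i$.

Hence $[\![E_lT]\!]=[\![T]\!]$ whenever $T$ has no letters of level above $l$. It follows that $[\![T]\!]$ is a closed term whose tree is $E_0\cdots E_n(T)$. One more template discards $\Gamma$. ∎

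This construction is a structural recursion on $T$, so it needs neither general recursion nor projection. Combining the three lemmas gives our first theorem.

**Theorem 3.4 (Characterization).** *For $n\ge0$, a set of trees is generable at level $n$ if and only if it belongs to $\mathcal T_n$. For a generator of any level, the codes in its range whose variables all have level at most $j$ give a set in $\mathcal T_j$.*

In particular, meta$^2$-variables and higher levels do not help to generate code with ordinary binders only. A simple example shows how restrictive this is.

**Corollary 3.5.** *No generator, of any level, produces all the terms $B_w=\lambda f_1\dots\lambda f_w.\lambda x.\,f_1(f_2(\cdots(f_w\,x)))$ with binders of level $0$.*

*Proof.* Otherwise each $B_w$ is $E(T)$ for a $k$-narrow tree $T$, with $k$ fixed. The node $\lambda x$ is a copy of a node $\lambda x.S$ of $T$. The subtree at this copy is $E(\lambda x.S)\{\vec V/\vec z\}$, where $\vec V$ does not contain $x$. Each $V_r$ that occurs is a subterm of $f_1(\cdots(f_w\,x))$ without $x$, so it is a single $f_i$. All the other $f_i$ are free in $\lambda x.S$. Hence $w\le2k$. ∎

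## 4 Counting generated code

Narrow trees are few, since they need only boundedly many names. But expansion can erase and copy, so a small output may come from an enormous narrow tree. We show that only a linear amount of information about that tree matters.

### 4.1 Outlines

A *prefix* of a tree is a nonempty set of positions closed under ancestors, together with their labels and the binder of each variable among them.

A *bare* tree forgets names, treating λ as a unary letter and all variables as one nullary letter. A *congruence* consists of an equivalence on bare trees and an equivalence on bare one-hole contexts. They must be preserved by constructors, by plugging and by composition of contexts. The *index* of a congruence is its total number of classes.

Choose a nonempty set of *kept* nodes in a tree. It must be closed under least common ancestors and contain the binder of every kept bound variable. The resulting *outline* retains the kept nodes, with their binding structure, and replaces everything else by congruence classes. It has the form

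$$f\cdot a(s_1,\dots,s_r).$$

Here $a$ is the topmost kept node and $f$ is the class of the context above it. Each $s_i$ is the outline of the $i$-th child, or the class of that child if it contains no kept node.

A partial map $F$ on closed trees is *$(m,c)$-local* if some congruence of index at most $m$ has the following property.

> For every prefix $p$ of $F(T)$, the tree $T$ has an outline with at most $c|p|$ kept nodes such that $p$ is a prefix of $F(T')$ for every $T'\in\operatorname{dom}F$ with this outline.

The identity is $(3,1)$-local. Use one class of trees, distinguish only the empty context from the others, and keep the nodes of $p$.

### 4.2 Properties

The main step is that locality survives expansion.

**Lemma 4.1 (Expansion).** *Let $F$ be an $(m,c)$-local map on $\Delta$-trees, with $m\ge2$. Then $F\circ E$ is $(2^{m^e},2c)$-local on $\Delta^+$-trees, where $e$ depends only on $k$.*

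*Proof.* Fix the congruence for $F$, and let $Q$ be its set of tree classes.

*Comparing open trees.* Put $Z=\{z_1,\dots,z_k,\square\}$. An *open tree* is a $\Delta$-tree that may also have leaves from $Z$, and in which some of the other nodes are *flagged*. For $\eta:Z\to Q$, define:

- $\mathrm{val}_\eta(U)$, the class of $U$ when each leaf $z$ is read as a tree of class $\eta(z)$;
- $\mathrm{Out}_\eta(U)$, the set of outlines of $U$ that keep only flagged nodes and leaves from $Z$, with the other $Z$-leaves read through $\eta$.

Write $U\preceq U'$ if, for every $\eta$, we have $\mathrm{val}_\eta(U)=\mathrm{val}_\eta(U')$ and $\mathrm{Out}_\eta(U)\subseteq\mathrm{Out}_\eta(U')$.

These data compose. Let $W=U\{V_z/z\}_{z\in Z}$ and $\eta'(z)=\mathrm{val}_\eta(V_z)$. Then $\mathrm{val}_\eta(W)=\mathrm{val}_{\eta'}(U)$.

A choice of kept nodes in $W$ amounts to a choice in $U$, together with a choice in $V_z$ for each kept leaf $z$. This holds because substitution captures no variable, and because the least common ancestor of two nodes not in the same copy of a $V_z$ is computed in $U$. Hence $\mathrm{Out}_\eta(W)$ is obtained from $\mathrm{Out}_{\eta'}(U)$ by replacing each kept leaf $f\cdot z$, independently, with $(f\circ g)\cdot s$ for some $g\cdot s\in\mathrm{Out}_\eta(V_z)$.

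Similarly, an outline of $a(U_1,\dots,U_r)$ has one of two forms. It may keep the root, which must be flagged, and have below it a class or an outline of each child. Or it may be an outline of one child with its top context extended. For $a=\lambda\xi$, the second form requires that $\xi$ is not kept. We conclude:

$(*)$ Substitution and constructors are monotone for $\preceq$, and the data of the result are determined by the data of the parts.

*A congruence on $\Delta^+$.* For a bare open tree $U$ without flags, call the map $\eta\mapsto(\mathrm{val}_\eta U,\mathrm{Out}_\eta U)$ its *profile*. Every outline in $\mathrm{Out}_\eta U$ keeps a single leaf from $Z$, since two kept leaves would need a flagged ancestor. So there are at most $(m\,2^{m(k+1)})^{m^{k+1}}$ profiles.

To each bare $\Delta^+$-context $C$ we assign open trees $U,V_1,\dots,V_k$, with $\square$ occurring only in $U$, such that

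$$E(C[T])=U\bigl\{E(T)\{\vec V/\vec z\}/\square\bigr\}\quad\text{for all }T.\tag{1}$$

For the empty context and contexts with one letter above the hole, take:

| $C$ | $U$ | $\vec V$ |
|---|---|---|
| $\square$ | $\square$ | $\vec z$ |
| $a(T_1,\dots,\square,\dots,T_r)$, $a\ne\mathsf{sub}$ | $a(ET_1,\dots,\square,\dots,ET_r)$ | $\vec z$ |
| $\mathsf{sub}(\square,\vec T)$ | $\square$ | $E\vec T$ |
| $\mathsf{sub}(T_0,T_1,\dots,\square,\dots,T_k)$ | $ET_0\{ET_1/z_1,\dots,\square/z_r,\dots,ET_k/z_k\}$ | $\vec z$ |

To a composite $C[C']$, assign $U\{U'\{\vec V/\vec z\}/\square\}$ and $\vec V'\{\vec V/\vec z\}$. This operation is associative and preserves (1).

Identify two bare $\Delta^+$-trees when their expansions have the same profile. Identify two contexts when their $U$ and $\vec V$ have the same profiles. By $(*)$ and these formulas, this is a congruence. Its index is at most $2^{m^e}$.

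*Choosing the outline.* Let $p$ be a prefix of $F(E(T))$. Take an outline $s$ of $E(T)$ given by the locality of $F$. Every node of $E(T)$ is a copy of a node of $T$, its *origin*. The binder of a copied variable is a copy of the binder of its origin.

Keep in $T$ the origins of the kept nodes of $s$, and close this set under least common ancestors. The closure adds no leaves and at most doubles the size. It therefore defines an outline of $T$ with at most $2c|p|$ kept nodes.

Let $T'$ have the same outline. In both trees, flag the kept nodes other than $\mathsf{sub}$, and let their copies inherit the flag. Make all unflagged binders and variables bare. This is consistent, because flagged variables have flagged binders, and it does not affect $\mathrm{val}$ or $\mathrm{Out}$.

Induction on the common outline now gives $E(T)\preceq E(T')$. Subtrees without kept nodes have equal profiles. Contexts between kept nodes are handled by (1) and $(*)$. Kept nodes are handled by $(*)$.

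The outline $s$ keeps only flagged nodes, so it is also an outline of $E(T')$. If $T'\in\operatorname{dom}(F\circ E)$, then $p$ is a prefix of $F(E(T'))$. ∎

We record the consequence with explicit dependence on $m$, which Section 6 needs. Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

**Lemma 4.2 (Prefix bound).** *For each $\mathcal F\in\mathcal T_n$ there is a constant $b$ with the following property. If $F$ is $(m,1)$-local, $m\ge2$, and $F$ takes values over the alphabet of $\mathcal F$, then the trees in $F(\mathcal F)$ have at most $\exp_{n+1}(m^b)^N$ distinct prefixes with $N$ nodes.*

*Proof.* Let $\mathcal F\subseteq E_0\cdots E_n(\mathcal G)$, where $\mathcal G$ is $k$-narrow. By Lemma 4.1, the map $F\circ E_0\circ\dots\circ E_n$ is $(m',2^{n+1})$-local with $m'\le\exp_{n+1}(m^{O(1)})$.

For each prefix with $N$ nodes, choose a tree in $\mathcal G$ and an outline given by locality. The tree can be written with $k+1$ names. So the outline can be written as a word of length $O(N)$ over an alphabet of size $m'+O(1)$.

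Two prefixes with the same chosen outline are prefixes of a common tree. If they also have the same set of positions, they are equal. There are $2^{O(N)}$ possible sets of positions, which gives the bound. ∎

Taking the identity for $F$ and applying Theorem 3.4, we obtain the following.

**Theorem 4.3 (Counting).** *For every generator there is a constant $c$ such that the trees of the codes in its range have at most $c^N$ distinct prefixes with $N$ nodes. In particular, at most $c^N$ of these trees have size $N$.*

## 5 The overhead of compilation

A compiler need not reproduce its source, only its behaviour. We therefore consider arbitrary target code, run by an arbitrary deterministic *evaluator*.

We assume only that the evaluator learns the code by reading nodes of its tree. Each node it reads is the root or a child of a node already read. Reading a node reveals its label and, for a variable, its binder. One step reads boundedly many nodes, and all other work is free.

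Environment machines with constant-time variable access satisfy this assumption. For example, a call-by-value run that evaluates $t$ applications reads at most $3t+1$ nodes.

Let $\mathsf{out}_i$ be an external function that prints $i$ and returns its argument. For $a\in\{1,\dots,w\}^w$, put

$$P_a=\lambda x_1\dots\lambda x_w.\ x_{a_1}(x_{a_2}(\cdots(x_{a_w}\,I))),\qquad I=\lambda x_1.x_1.$$

This term has size $3w+2$. Applied to $\mathsf{out}_1,\dots,\mathsf{out}_w$ under call-by-value, it prints $a$ in reverse using $2w$ applications.

**Theorem 5.1 (Logarithmic overhead).**

1. *Fix a generator of any level and an evaluator. Suppose that for every $a$ the range contains a code $Q_a$ that prints the same sequence as $P_a$ on these inputs. Then there is $\varepsilon>0$ such that, for all large $w$, the evaluator reads at least $\varepsilon w\log w$ nodes of $Q_a$ for all but a fraction $w^{-w/2}$ of the sequences $a$. For these sequences, both the size and the running time of $Q_a$ are $\Omega(w\log w)$.*
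2. *There is a computable translation of closed λ-terms $t$ into the range of one generator of level $0$. It preserves call-by-value printing behaviour on such inputs. It increases the size, and the number of applications plus one, by a factor $O(\log|t|)$.*

*Proof.* (1) The nodes read during a run form a prefix of $Q_a$, or the empty set. By determinism, and since the inputs are fixed, this prefix determines the output and hence $a$. By Theorem 4.3 with $c\ge2$, at most $c^{N+1}$ sequences have runs that read at most $N$ nodes. For $N=\varepsilon w\log w$ with $\varepsilon$ small, this is at most $w^{w/2}$ of the $w^w$ sequences.

(2) We store the environment in a balanced tree. Put $h=\lceil\log_2|t|\rceil$, and name each binder by its depth, written as an $h$-bit word $u$. Define

$$
\begin{array}{ll}
\mathsf{pair}=\lambda a.\lambda b.\lambda s.\,s\,a\,b\\
\mathsf{get}_\epsilon=\lambda e.e & \mathsf{get}_{0u}=\lambda e.\,e\,(\lambda a.\lambda b.\,\mathsf{get}_u\,a)\\
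\mathsf{set}_\epsilon=\lambda v.\lambda e.v & \mathsf{set}_{0u}=\lambda v.\lambda e.\,e\,(\lambda a.\lambda b.\,\mathsf{pair}\,(\mathsf{set}_u\,v\,a)\,b)\\
\mathsf{init}_0=I & \mathsf{init}_{i+1}=(\lambda a.\,\mathsf{pair}\,a\,a)\,\mathsf{init}_i
\end{array}
$$

with symmetric clauses for words $1u$. Translate $t$ to $(\lambda e.t')\,\mathsf{init}_h$, where

$$x_u'=\mathsf{get}_u\,e,\qquad (s_1\,s_2)'=s_1'\,s_2',\qquad(\lambda x_u.s)'=\lambda v.(\lambda e.s')(\mathsf{set}_u\,v\,e).$$

The result is $3$-narrow, so Lemma 3.3 makes it generable at level $0$. Its size is $O(h|t|)$.

Relate each external function to itself. Relate a source closure $(\lambda x_u.s,\rho)$ to a closure of $(\lambda x_u.s)'$ when $e$ is a complete tree of pairs of height $h$ whose leaf $u'$ is related to $\rho(x_{u'})$, for every $x_{u'}$ in scope. Induction on evaluation shows that related terms print the same sequence and return related values.

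Initialization costs $O(h)$ applications. Each source variable lookup or application costs another $O(h)$. The number of lookups is at most three times the number of source applications, plus one. ∎

The program `gen` of the introduction returns $P_a$ itself. So no translation of quasi-quotation with recursion into the calculi of Section 2.3 preserves the efficiency of generated code up to a constant factor.

The finite signature matters for the lower bound. An integer literal counts according to its length, so the theorem does not cover targets that read an arbitrary array index as a single node. The theorem also allows a separate optimizer to remove the overhead for later runs, once it has paid for reading the code.

## 6 The hierarchy of levels

Theorem 4.3 treats all levels alike. To separate them, we let generated code carry finite-state tests. A high level can then simulate more variables than Lemma 4.2 allows at a low level.

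**Lemma 6.1 (Separation).** *For every $n\ge0$, we have $\mathcal T_{n+4}\ne\mathcal T_n$.*

*Proof.* Put $\ell=n+4$. Use the constants $\mathsf{lam}_\ell$, $\mathsf{app}$, $\bot$, $1$, $+$, $\times$ and a ternary constant $\mathsf{if}$.

*Selection.* For a prime $q$, let $v_q(T)\in\mathbb F_q$ evaluate $1$, $+$ and $\times$, and give the value $0$ to a tree with any other root. Let $S_q$ commute with all constructors except that

$$S_q(\mathsf{if}(T_0,T_1,T_2))=\begin{cases}S_q(T_1)&\text{if }v_q(T_0)=0,\\ S_q(T_2)&\text{otherwise.}\end{cases}$$

Call a context *transparent* if the path to its hole passes only through selected branches of $\mathsf{if}$ nodes. Classify trees by their values. Classify contexts by their action on values and by whether they are transparent. This is a congruence of index at most $q+2q^q\le2^{q^2}$.

The nodes of $T$ that give a prefix $p$ of $S_q(T)$ are closed under least common ancestors and binders. The contexts above and between them are transparent. Any tree with the same outline therefore gives the same prefix. Hence $S_q$ is $(2^{q^2},1)$-local.

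*Addresses.* Put $D_0=\mathbb F_q$ and $D_{i+1}=\mathbb F_q^{D_i}$, so that $|D_i|\ge\exp_i(q)$. Put $\Theta_0=\cdot$ and $\Theta_{i+1}=y^i[\Theta_i]$. A closed object over $\Theta_i$ built from $1$, $+$ and $\times$ denotes an element of $D_i$.

Every $d\in D_i$ is denoted by such an object $\bar d$. For $i=0$, use a sum of ones. For $i=1$, use a polynomial in $y^0$. For $i\ge2$, use a polynomial in the terms $y^{i-1}[\bar e]$ with $e\in D_{i-2}$. These exist because every function $\mathbb F_q^r\to\mathbb F_q$ is a polynomial.

For $d\in D_{\ell-1}$, let $y.N_d$ denote the function in $D_\ell$ that is $0$ at $d$ and $1$ elsewhere.

*Simulation.* Let $t$ be a closed λ-term whose variables $x_d$ are named by elements of $D_{\ell-1}$. With one variable $G^\ell[\Theta_\ell]$ as the environment, define

$$
\begin{aligned}
x_d^\circ&=G[\bar d],\qquad\qquad (s_1\,s_2)^\circ=\mathsf{app}(s_1^\circ,s_2^\circ),\\
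(\lambda x_d.s)^\circ&=\mathsf{lam}_\ell\bigl(\xi.\ (G.s^\circ)^{\ell+1}[\,y.\,\mathsf{if}(N_d,\xi,G[\mathsf{id}])\,]\bigr).
\end{aligned}
$$

The expression $(G.t^\circ)^{\ell+1}[y.\bot]$ satisfies the level condition and has level $\ell$. Each subexpression has at most one free rigid variable, and the contexts do not depend on $q$ or $t$. Let $\mathcal F$ be the set of trees of the normal forms of these expressions, over all $q$ and $t$. By Lemma 3.2, $\mathcal F\in\mathcal T_\ell$.

In the normal form, $G[\bar d]$ becomes a chain of conditionals, one for each enclosing binder, innermost first. Normalization preserves denotations, so the test for a binder named $d'$ has value $0$ exactly when $d'=d$. Thus $S_q$ selects the correct variable, and it maps the normal form to $t$.

*Counting.* Put $w=|D_{\ell-1}|\ge\exp_{n+3}(q)$. Then $S_q(\mathcal F)$ contains all $w^w$ terms $P_a$ of size $3w+2$. If $\mathcal F\in\mathcal T_n$, Lemma 4.2 gives

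$$w^w\le\exp_{n+2}(bq^2)^{3w+2}$$

with $b$ independent of $q$. Hence $\exp_{n+2}(2^q)\le\exp_{n+2}(bq^2)^5$, which is false for large $q$. ∎

To state the hierarchy for pure λ-terms, we must be able to change the alphabet. A *recoding* is a finite family of maps $T\mapsto T^s$, indexed by states $s$ and defined by clauses of the forms

$$
\begin{gathered}
\xi^s=\xi,\qquad a(T_1,\dots,T_r)^s=K[T_{i_1}^{s_1},\dots,T_{i_p}^{s_p}],\\
(\lambda\xi.T)^s=K[\lambda\xi.T^{s'}]\qquad\text{or}\qquad(\lambda\xi.T)^s=K[T^{s'}\{\bot/\xi\}].
\end{gathered}
$$

In each clause, $K$ is a fixed closed tree with slots that are filled without capture. Unspecified cases return $\bot$.

**Lemma 6.2 (Recoding).** *Each class $\mathcal T_n$ is closed under recodings. For every alphabet there is a recoding into pure λ-terms that has a recoding as a left inverse.*

*Proof.* The free variables of $T^s$ are among those of $T$, and the trees $K$ are fixed. So recodings preserve narrowness, up to an additive constant. This settles $n=-1$.

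For the induction step, extend a recoding to $\Delta^+$ by

$$z_r^s=z_{r,s},\qquad\mathsf{sub}(T,\vec T)^s=\mathsf{sub}\bigl(T^s,(T_r^{s'})_{r,s'}\bigr),$$

using one new letter $z_{r,s}$ for each pair. Induction on $U$ shows that $(U\{\vec V/\vec z\})^s=U^s\{V_r^{s'}/z_{r,s'}\}_{r,s'}$. Hence $E(T)^s=E(T^s)$, and the induction hypothesis applies.

For the second statement, number the letters $a_1,a_2,\dots$, and write $\tilde T$ for the encoding of $T$. Encode $\lambda\xi.T$ as $(\lambda\xi.\tilde T)\,I$. Encode $a_i(T_1,\dots,T_r)$ as $i$ vacuous binders followed by $\tilde T_1(\cdots(\tilde T_r\,(I\,I)))$.

The decoder drops the leading binders and counts them in its state. If there are none, it enters the left child of the application and retains the binder there. If there are $i\ge1$, it emits $a_i$ and reaches each child by a fixed number of steps down the right spine. ∎

**Theorem 6.3 (Strict hierarchy).** *For every $n\ge0$ there is a set of closed pure λ-terms that is generable at level $n+1$ but not at level $n$. No generator of any level produces this set using only binders of level at most $n$.*

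*Proof.* The class $\mathcal T_{i+1}$ is obtained from $\mathcal T_i$ by an operation that does not depend on $i$. If $\mathcal T_{n+1}=\mathcal T_n$, then all later classes equal $\mathcal T_n$, contradicting Lemma 6.1.

So choose $\mathcal F\in\mathcal T_{n+1}\setminus\mathcal T_n$. By Lemma 6.2, its encoding into λ-terms also lies in $\mathcal T_{n+1}\setminus\mathcal T_n$. Both claims follow from Theorem 3.4. ∎

## 7 Related Work

**Contextual types and staged computation.** Nanevski, Pfenning and Pientka [15] introduced contextual modal types, and Boespflug and Pientka [2] extended them to arbitrarily many levels. Murase, Nishiwaki and Igarashi [14] observe that a fixed context cannot express the types of open code available in $\lambda^\bigcirc$. They translate $\lambda^\bigcirc$ into a calculus with polymorphic contexts. Chen et al. [3] extend this approach to environment classifiers and references.

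These works show that context polymorphism suffices. Theorem 5.1 gives a converse for the calculi of Section 2.3: they cannot match quasi-quotation, whatever the translation. We know of no earlier lower bound of this kind, nor of a proof that the levels are strict for code generation.

**Safety and tree transducers.** The level condition closely resembles the safety condition on higher-order grammars [4, 13, 1]. That no renaming is needed in Lemma 3.2 is the familiar no-capture property of safe terms [1]. It is also related to the textual substitution of Sato et al. [16].

Without binders, $E$ is the YIELD map of Engelfriet and Schmidt [7], and the decomposition into iterated YIELD maps goes back to them and to Damm [4]. Lemma 4.1 follows the idea behind linear-bounded compositions of tree transducers, due to Inaba and Maneth [8] and Engelfriet, Inaba and Maneth [6]. Their trees have no binders, so an exponential bound on the number of outputs is automatic. Here the binding structure is what must be counted, and it must survive both expansion and pattern matching.

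**Finite sets of combinators.** Joly [10] characterizes the simple types whose inhabitants can all be generated from finitely many typed combinators. The type representing untyped λ-terms is not among them. This is a qualitative precursor of Theorem 4.3.

A logarithmic size overhead for translation into a fixed combinator basis is classical [12], as is the use of balanced environments in Theorem 5.1(2). In that setting the output itself has a finite alphabet, so counting is direct. Our generators may normalize arbitrarily large expressions and emit terms with arbitrarily many variables. Our bound also applies to the part of the output that is actually executed.

## 8 Conclusion

For staged programs without context variables, each level of contextual types corresponds to one round of first-order substitution. Every further round makes new sets of λ-terms generable, but only when the binders in the output are raised to the new level. No finite number of rounds escapes the exponential bound on generated code. For targets with finitely many constructors, compilation therefore incurs a logarithmic overhead at every level.

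A multi-level system in which a language can be compiled into itself without such overhead needs something beyond the templates and patterns of Section 2. Context variables are a known remedy. We leave open whether the lower bound on running time persists when substitution also contracts redexes at function types, as it does in the full calculus of [2].
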